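# On linear scalarization of approximate efficient solutions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Gutiérrez, Jiménez and Novo related the ε-efficient solutions of a subconvexlike multiobjective program, defined by a solid pointed convex co-radiant set $C\subset\mathbb R^p$, to approximate minimizers of weighted sums. When $0\notin\mathrm{cl}(C)$ and the positive polar cone of $C$ is solid, they obtained a parametric representation of the ε-efficiency sets. We give a short self-contained proof of these results, with the same constants and for all $\varepsilon\ge0$. The weights are produced by projecting points onto a single closed convex set. The argument remains valid when the convexity of $C$ is weakened to the inclusion $C+\mathrm{cone}(C)\subset C$.

**Keywords** Multiobjective programming · ε-efficiency · Co-radiant set · Weighting method · Nearest point

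**Mathematics Subject Classification** 90C29 · 90C25 · 52A20

## 1 Introduction

An approximate solution of a multiobjective program is a feasible point that admits no significant improvement. Different meanings of "significant" lead to the notions of Kutateladze (1979), Németh (1986), White (1986) and Tanaka (1995), among others. Gutiérrez, Jiménez and Novo (2006), cited below as GJN, placed such notions in a common framework by taking the significant improvements from a multiple of a co-radiant set $C$.

Their main theorem is a parametric representation of the ε-efficiency sets by linear scalarizations (GJN, Theorem 5.8). It consists of a necessary condition for subconvexlike objectives (Theorem 5.2) and a sufficient condition for weights interior to the polar cone when $0\notin\mathrm{cl}(C)$ (Theorem 5.4). The original proof develops a calculus for the multiples of $C$ and then calls on three outside results: a formula for the interior of a generated cone (Jiménez and Novo 2003), the separation theorem for two convex sets, and an inequality of Bolintineanu (2001). The case $\varepsilon=0$ is argued separately, and the sufficiency proof is carried out again for Németh's notion.

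Linear scalarization had been studied earlier for Kutateladze's notion (Deng 1997; Dutta and Vetrivel 2001). It was later extended to improvement sets, free disposal sets and quasi efficient solutions (Gutiérrez et al. 2012, 2018; Gutiérrez 2019, 2023). To our knowledge, the necessary conditions in this literature also rest on separation or alternative theorems. Recent work on co-radiant sets treats nonconvex data by nonlinear scalarization (García-Castaño and Melguizo-Padial 2025, 2026).

Our simplification comes from the fact that the error in the necessary condition depends on $C$ only through its distance to the origin. There is therefore no need to separate the whole set of significant improvements from anything. It is enough to project some of its shortest vectors onto one closed convex set. The resulting proof uses one elementary lemma, compactness in $\mathbb R^p$ and the Cauchy–Schwarz inequality, and it quotes no other result. It also covers nonconvex sets $C$ with $C+\mathrm{cone}(C)\subset C$, for which the hyperplane of the original proof may not exist. All the sufficient conditions follow from one chain of inequalities.

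The individual tools are known. The projection step is the classical construction of a supporting hyperplane (Hiriart-Urruty and Lemaréchal 2001, Chap. A), and the estimate it gives is one half of the duality formula for the distance to the complement of a convex set (Briec 1997). The inclusion $C+\mathrm{cone}(C)\subset C$ appears in GJN (Lemma 3.1) and is the free disposal property behind improvement sets (Chicco et al. 2011). Bounding the weight from below on $C$ is the idea of GJN (Theorems 5.4 and 5.5), and the bound for interior weights is Bolintineanu's. Whatever we use of these facts is proved below.

Section 2 fixes the notation and the assumption on $C$. Sections 3.1–3.3 contain the proof of the main theorem, and Sect. 3.4 applies it to the notions of Németh and Tanaka. Conclusions are drawn in Sect. 4.

## 2 Preliminaries

We write $\mathrm{int}(X)$ and $\mathrm{cl}(X)$ for the interior and closure of $X\subset\mathbb R^p$, $\|\cdot\|$ for the Euclidean norm, and $d(y,X)$ for the distance from $y$ to $X$. The set $X$ is *solid* if $\mathrm{int}(X)\ne\emptyset$, *pointed* if $X\cap(-X)\subset\{0\}$, and *co-radiant* if $tX\subset X$ for all $t>1$. Cones need not contain the origin. We put

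$$X(\varepsilon)=\varepsilon X\quad(\varepsilon>0),\qquad X(0)=\mathrm{cone}(X)=\bigcup_{t>0}tX,$$

and $X^+=\{l\in\mathbb R^p:\langle l,y\rangle\ge0,\ \forall y\in X\}$.

Given $f:\mathbb R^n\to\mathbb R^p$ and a nonempty set $S\subset\mathbb R^n$, the program under study is

$$\mathrm{Min}\{f(x):x\in S\}.\tag{P}$$

Fix $C\subset\mathbb R^p$ and write $K=C(0)$. The solution concepts of GJN can be expressed through the set of gains available at $x_0\in S$,

$$G(x_0)=f(x_0)-f(S),$$

which always contains $0$.

**Definition 2.1** *Let $\varepsilon,\delta\ge0$ and $l\in\mathbb R^p$. The ε-efficient solutions of* (P)*, its weakly ε-efficient solutions, and the δ-solutions of its scalarization with weight $l$ form, respectively, the sets*

$$\begin{aligned}
\mathrm{AE}(f,S,C,\varepsilon)&=\{x_0\in S:G(x_0)\cap C(\varepsilon)\subset\{0\}\},\\
\mathrm{WAE}(f,S,C,\varepsilon)&=\{x_0\in S:G(x_0)\cap \mathrm{int}(C)(\varepsilon)\subset\{0\}\},\\
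\mathrm{AMin}(l\circ f,S,\delta)&=\{x_0\in S:\langle l,y\rangle\le\delta,\ \forall y\in G(x_0)\}.
\end{aligned}$$

The first set is contained in the second.

**Definition 2.2** (Frenk and Kassay 1999) *The function $f$ is subconvexlike on $S$ with respect to a solid convex cone $D$ when $f(S)+\mathrm{int}(D)$ is convex.*

Our standing assumption is

$$\mathrm{int}(C)\neq\emptyset,\qquad 0\notin\mathrm{int}(C),\qquad C+K\subset C.\tag{A}$$

Every set admitted in GJN, that is, every solid pointed convex co-radiant set, satisfies (A). Indeed, a pointed set contains no ball around $0$, and for $c,c'\in C$ and $t>0$,

$$c+tc'=(1+t)\Big(\frac1{1+t}\,c+\frac t{1+t}\,c'\Big)\in C.$$

Scaling the inclusion in (A) gives $K+K\subset K$, so $K$ is a solid convex cone.

## 3 Linear scalarization and parametric representation

### 3.1 Necessary conditions

The only preparation needed is the following lemma, which applies to both $E=C$ and $E=K$.

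**Lemma 3.1** *Assume* (A)*. If $E\subset\mathbb R^p$ and $E+K\subset E$, then $\mathrm{int}(E)+K\subset\mathrm{int}(E)$ and $E\subset\mathrm{cl}(\mathrm{int}(E))$.*

*Proof* For $k\in K$, $e\in E$ and $t>0$, the sets $\mathrm{int}(E)+k$ and $e+t\,\mathrm{int}(C)$ are open subsets of $E$, so they lie in $\mathrm{int}(E)$. Letting $t\downarrow0$ gives $e\in\mathrm{cl}(\mathrm{int}(E))$. □

In particular, $\mathrm{cl}(f(S)+K)=\mathrm{cl}(f(S)+\mathrm{int}(K))$. Hence this set is convex whenever $f$ is subconvexlike on $S$ with respect to $K$, and the next statement contains Theorem 5.2 of GJN.

**Theorem 3.2** *Assume* (A)*, let $\mathrm{cl}(f(S)+K)$ be convex and let $\delta\ge d(0,C)$. Then, for every $\varepsilon\ge0$,*

$$\mathrm{WAE}(f,S,C,\varepsilon)\subset\bigcup_{l\in K^+,\ \|l\|=1}\mathrm{AMin}(l\circ f,S,\varepsilon\delta).$$

*Proof* Let $x_0\in\mathrm{WAE}(f,S,C,\varepsilon)$ and put

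$$G=G(x_0),\qquad U=\mathrm{int}(C)(\varepsilon),\qquad M=\mathrm{cl}(G-K).$$

The set $M$ is closed and convex. It contains $G$ and $-K$, because $0\in\mathrm{cl}(K)$ and $0\in G$. Since $0\notin U$, the set $U$ misses $G$. By Lemma 3.1 and scaling, $U+K\subset U$, so $U$ misses $G-K$. Being open, it misses $M$.

Choose $v_j\in U$ with $\|v_j\|\to\varepsilon\,d(0,C)$. This is possible for $\varepsilon>0$ because $\mathrm{int}(C)$ is dense in $C$, and for $\varepsilon=0$ because $U$ is then a cone. Let $m_j$ be a point of $M$ nearest to $v_j$, and set

$$l_j=\frac{v_j-m_j}{\|v_j-m_j\|}.$$

For $y\in M$, the function $t\mapsto\|v_j-m_j-t(y-m_j)\|^2$ attains its minimum over $[0,1]$ at $t=0$. Its derivative there is nonnegative, which means $\langle l_j,y-m_j\rangle\le0$. Thus

$$\langle l_j,y\rangle\le\langle l_j,m_j\rangle\le\langle l_j,v_j\rangle\le\|v_j\|,\qquad\forall y\in M.$$

Any cluster point $l$ of the unit vectors $l_j$ is therefore a unit vector with $\langle l,\cdot\rangle\le\varepsilon\delta$ on $M$. On $G$, this bound says that $x_0\in\mathrm{AMin}(l\circ f,S,\varepsilon\delta)$. On $-K$, it says that $-t\langle l,k\rangle\le\varepsilon\delta$ for all $k\in K$ and $t>0$, so $l\in K^+$. □

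### 3.2 Sufficient conditions

No convexity of $f$ is needed in this direction. Write $\rho(l)=d(l,\mathbb R^p\setminus K^+)$. The two parts of the next theorem together contain Theorem 5.4 of GJN.

**Theorem 3.3** *Assume* (A) *and let $l\in\mathbb R^p$.*

(i) *Suppose that $\langle l,c\rangle\ge\mu>0$ for all $c\in C$, and let $\varepsilon,\delta\ge0$. Then*

$$\begin{aligned}
\mathrm{AMin}(l\circ f,S,\delta)&\subset\mathrm{AE}(f,S,C,\varepsilon)&&\text{if }\varepsilon>\delta/\mu\text{ or }\delta=0,\\
\mathrm{AMin}(l\circ f,S,\delta)&\subset\mathrm{WAE}(f,S,C,\varepsilon)&&\text{if }\varepsilon\ge\delta/\mu.
\end{aligned}$$

(ii) *If $0\notin\mathrm{cl}(C)$ and $l\in\mathrm{int}(K^+)$, the hypothesis of* (i) *holds with $\mu=\rho(l)\,d(0,C)$.*

*Proof* Part (i). Let $x_0\in\mathrm{AMin}(l\circ f,S,\delta)$. If $x_0$ is not ε-efficient, then $tc\in G(x_0)$ for some $c\in C$ and some $t>0$ with $t\ge\varepsilon$. Hence

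$$\delta\ge t\langle l,c\rangle\ge t\mu\ge\varepsilon\mu,$$

so $\delta>0$ and $\varepsilon\le\delta/\mu$. If $x_0$ is not weakly ε-efficient, we can take $c\in\mathrm{int}(C)$. Then $c-sl\in C$ for small $s>0$, so $\langle l,c\rangle>\mu$, and the same chain gives $\varepsilon<\delta/\mu$.

Part (ii). Both factors of $\mu$ are positive. For $c\in C$ and $0<r<\rho(l)$, the vector $l-rc/\|c\|$ belongs to $K^+$. Its inner product with $c$ is then nonnegative, so $\langle l,c\rangle\ge r\|c\|\ge r\,d(0,C)$. Let $r\uparrow\rho(l)$. □

### 3.3 Parametric representations

Let $\mathcal P=\{l\in K^+:\|l\|=1\}$. In the terminology of GJN, the family $\{\langle l,\cdot\rangle\}_{l\in\mathcal P}$ gives a *parametric representation* of solution sets $Z(\varepsilon)$, $\varepsilon\ge0$, when there are $\mathcal P_s,\mathcal P_n\subset\mathcal P$ and $c_s,c_n>0$ such that, for all $\delta,\varepsilon\ge0$,

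$$\bigcup_{l\in\mathcal P_s}\mathrm{AMin}(l\circ f,S,\delta)\subset Z(c_s\delta),\tag{3.1}$$

$$Z(\varepsilon)\subset\bigcup_{l\in\mathcal P_n}\mathrm{AMin}(l\circ f,S,c_n\varepsilon).\tag{3.2}$$

It is *complete* if $\mathcal P_s=\mathcal P_n=\mathcal P$. We can now state the main theorem (GJN, Theorem 5.8) under the weaker assumption (A).

**Theorem 3.4** *Assume* (A) *and $0\notin\mathrm{cl}(C)$, and let $f$ be subconvexlike on $S$ with respect to $K$. Let $K^+$ be solid, let $\mathcal F\subset\mathcal P\cap\mathrm{int}(K^+)$ be nonempty and compact, and put*

$$m=\min_{l\in\mathcal F}\rho(l),\qquad k_s=\frac1{m\,d(0,C)}.$$

*With $\mathcal P_n=\mathcal P$, $c_n=d(0,C)$ and $\mathcal P_s=\mathcal F$, the family $\{\langle l,\cdot\rangle\}_{l\in\mathcal P}$ gives a parametric representation of $\mathrm{WAE}(f,S,C,\varepsilon)$ for $c_s=k_s$, and of $\mathrm{AE}(f,S,C,\varepsilon)$ for every $c_s>k_s$.*

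*Proof* Theorem 3.2 gives (3.2) for both families of sets. The function $\rho$ is continuous and positive on $\mathcal F$, so $m>0$. By Theorem 3.3(ii), every $l\in\mathcal F$ satisfies $\langle l,\cdot\rangle\ge1/k_s$ on $C$. Theorem 3.3(i) with $\mu=1/k_s$ and $\varepsilon=c_s\delta$ gives (3.1). □

### 3.4 Application to the notions of Németh and Tanaka

The complete representation for Németh's notion (GJN, Theorem 5.9) follows from the same two theorems. The hypothesis that $H+D$ is convex, which is made there, can be dropped.

**Corollary 3.5** *Let $D$ be a solid pointed convex cone containing $0$, let $H\subset\mathrm{int}(D)$ be nonempty and compact, and let $C=H+D$. Then* (A) *holds and $K^+=D^+$. If $f$ is subconvexlike on $S$ with respect to $D$, the family $\{\langle l,\cdot\rangle\}_{l\in\mathcal P}$ gives a complete parametric representation, with $c_n=d(0,C)$, of $\mathrm{WAE}(f,S,C,\varepsilon)$ for $c_s=1/\mu$ and of $\mathrm{AE}(f,S,C,\varepsilon)$ for every $c_s>1/\mu$, where*

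$$\mu=\min\{\langle l,h\rangle:l\in\mathcal P,\ h\in H\}.$$

*Proof* The set $C$ is solid and $C\subset K\subset D$, which gives (A). For $y\in D$, $h\in H$ and $t>0$ we have $th+y\in K$, so $\mathrm{cl}(K)=\mathrm{cl}(D)$ and $K^+=D^+$. By Lemma 3.1 with $E=D$, the set $\mathrm{cl}(f(S)+K)=\mathrm{cl}(f(S)+\mathrm{int}(D))$ is convex. Theorem 3.2 now gives (3.2). Applied to a constant function, it also shows that $\mathcal P\neq\emptyset$.

For $l\in\mathcal P$ and $h\in H$, we have $h-sl\in D$ for small $s>0$, so $\langle l,h\rangle>0$. By compactness, $\mu>0$. Every $l\in\mathcal P$ satisfies $\langle l,\cdot\rangle\ge\mu$ on $H+D$, and Theorem 3.3(i) gives (3.1). □

For Tanaka's notion in Pareto programs, GJN use the $\ell_1$ norm, for which $C$ is convex. Under (A), any $\ell_r$ norm can be used.

**Corollary 3.6** *Let $1\le r\le\infty$ and $C=\{y\in\mathbb R^p_+:\|y\|_r\ge1\}$, and let $f$ be subconvexlike on $S$ with respect to $\mathbb R^p_+$. For every nonempty compact set $\mathcal F$ of unit vectors with positive components, the conclusions of Theorem 3.4 hold with*

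$$d(0,C)=\min\{1,p^{1/2-1/r}\},\qquad m=\min\{l_i:l\in\mathcal F,\ 1\le i\le p\}.$$

*Proof* Here $C$ is closed and solid, $0\notin C$ and $K=\mathbb R^p_+\setminus\{0\}$. The $\ell_r$ norm is monotone on $\mathbb R^p_+$, so (A) holds. Also $K^+=\mathbb R^p_+$, and $\rho(l)=\min_i l_i$ on this cone. The value of $d(0,C)$ follows from the inequality $\|y\|_r\le\max\{1,p^{1/r-1/2}\}\|y\|$, which is an equality at $(1,\dots,1)$ if $r\le2$ and at $(1,0,\dots,0)$ if $r\ge2$. □

The last example shows that the hyperplane sought in the original proof is more than the theorem requires.

*Example 3.7* In Corollary 3.6 take $n=p=r=2$, let $f$ be the identity, and let $S$ be the closed unit disc. Then $G(0)=S$ misses $\mathrm{int}(C)$, so $0\in\mathrm{WAE}(f,S,C,1)$ and Theorem 3.2 applies. However, the points $(1.1,0.1)$ and $(0.1,1.1)$ belong to $\mathrm{int}(C)$, and their midpoint is interior to $G(0)$. Hence no hyperplane separates $\mathrm{int}(C)$ from $G(0)$.

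## 4 Conclusions

The scalarization theorem of Gutiérrez, Jiménez and Novo has been derived from two estimates. A nearest point of $\mathrm{cl}(G(x_0)-K)$ gives the necessary condition, and a lower bound for the weight on $C$ gives the sufficient one. The original constants are kept, the case $\varepsilon=0$ is included, and none of the outside results used in the original proof is quoted.

The proof also shows where convexity matters. It is used for the set $\mathrm{cl}(f(S)+K)$, whereas convexity of $C$ serves only to ensure that $C+\mathrm{cone}(C)\subset C$.
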